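# Variable Selection with Highly Correlated Covariates: How Many Covariates at a Time?

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper studies variable selection in linear regressions whose covariates may be arbitrarily close to collinear. Eigenvalue and factor-strength conditions are replaced by a bound $\nu$ on a *partial correlation index*, the largest eigenvalue of the standardized precision matrix of any small set of covariates. The index stays bounded in many models with dominant units or unlimited numbers of weak factors. We show that testing $\lfloor\nu\rfloor$ covariates at a time is necessary and sufficient to rule out hidden signals on this class. For fixed $\nu$, exogenous sub-Gaussian errors and well-behaved sample moments, a polynomial-time procedure selects exactly the $k$ signals among $N$ covariates from order $k^\nu\log N$ observations, provided the signals exceed a stated strength. The exponent has the right order for such procedures: for $\nu\ge400$ there are designs in which no $r\le k/\nu$ covariates explain more than a share $(\nu r/k)^{\nu/400}$ of the signal. A non-uniform reduction shows that an exponent $o(\nu)$, achieved by any polynomial-time method, would make sparse prediction efficient for all Gaussian designs at the cost of an arbitrarily small power of the coefficient-to-noise ratio.

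**Keywords:** High-dimensionality, Variable Selection, Hidden Signals, Weak Factors, Partial Correlation

**JEL Classifications:** C38, C52, C55

## 1 Introduction

Exhaustive search finds a good model with $k$ of $N$ covariates from about $k\log N$ observations, however strongly the covariates are correlated. It also requires about $N^k$ regressions. Feasible methods restrict the correlations instead. This paper asks how far those restrictions can be relaxed if one is willing to examine a few covariates jointly, and what the relaxation costs.

LASSO and forward regression are justified by lower bounds on restricted eigenvalues or related quantities (Bickel et al., 2009; Das and Kempe, 2011; Zhang, 2011). The **O**ne **C**ovariate at a Time **M**ultiple **T**esting (OCMT) procedure of Chudik et al. (2018) limits the number of covariates correlated with the signals. Fan et al. (2020) and Sharifvaghefi (2021) first remove estimated common factors. The latter paper, our starting point, needs strong factors and finitely many signals, and it selects a superset of the true model. It leaves weak factors and dominant units open. Kapetanios et al. (2026) obtain exact selection under eigenvalue bounds and a condition that signals dominate their proxies.

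Several nearly singular designs have been treated by methods adapted to them. These include known dependence graphs of small treewidth (Kelner et al., 2021), few outlying eigenvalues (Kelner et al., 2023), and low-rank plus diagonal covariances (Kelner et al., 2024). Kelner et al. (2020) require the covariates and the target to be *jointly* walk-summable, which restricts the coefficients. Chandrasekaran et al. (2025) allow any design, but require the signals to be placed at random.

We use a single condition, which in sample terms is easy to state. In every small regression, the sum of the squared $t$-ratios must be at most $\nu$ times the joint Wald statistic. No model for the source of the correlation is needed. Our contribution has three parts.

First, Theorem 1 determines how well a signal can hide in such a design. Some set of $\lfloor\nu\rfloor$ covariates always explains a share of order at least $k^{-\nu}$, while smaller sets can explain arbitrarily little. For large $\nu$, the worst-case share is $k^{-\Theta(\nu)}$ for every fixed set size $r\ge\lfloor\nu\rfloor$.

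Second, Theorem 2 turns this into a **S**everal **C**ovariates at a Time **M**ultiple **T**esting (SCMT) procedure that estimates no factors. With fixed $\nu$, exogenous sub-Gaussian errors, sample moments comparable to population moments and sufficiently strong signals, it selects the true model from order $k^\nu\log N$ observations.

Third, Theorem 3 shows that the class is universal: every Gaussian sparse regression can be embedded in it. A method with a sample-size exponent $o(\nu)$ would therefore give a guarantee for arbitrary designs far beyond any known to us. This is a reduction, not an unconditional hardness result.

On the special designs they cover, LASSO and the method of Kelner et al. (2024) run faster and generally have better dependence on $k$. Our gain is in scope, together with matching limits.

Some ingredients are borrowed. The reciprocal of the index is closely related to the supermodularity ratio of Bogunovic et al. (2018). The averaging argument in Theorem 1(i) is of the kind used for greedy deletion by Avron and Boutsidis (2013). The balance between additions and deletions follows Zhang (2011). To our knowledge, the three theorems and the construction behind the lower bounds are new.

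Section 2 introduces the model and the index. Section 3 describes the procedure, Section 4 states the results, and Section 5 concludes. Proofs are in the Appendix.

**Notations:** $\Sigma_U$ is the principal submatrix of $\Sigma$ indexed by $U$, and $\Omega^U=\Sigma_U^{-1}$, padded with zeros when needed. $A\preceq B$ means that $B-A$ is positive semi-definite. $P_A$ is the projection on the columns of $X$ indexed by $A$, and $Q(A)=\|(I-P_A)y\|^2$. Unit vectors are denoted by $e_i$.

## 2 Model Setting

The data generating process is

$$y_t=\sum_{i\in S}\beta_ix_{it}+u_t,\qquad t=1,\dots,T,\tag{1}$$

or $y=X\beta+u$. The unknown set $S\subset\{1,\dots,N\}$ indexes the $k\ge1$ *signals*, which have $\beta_i\neq0$. Throughout, $N\ge4$.

Let $\Sigma$ be a covariance matrix whose principal submatrices of order at most $s$ are nonsingular. For $i\in U$, let $d_i(U)=1/\Omega^U_{ii}$ be the residual variance of covariate $i$ given the other members of $U$.

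**Definition 1.** *The partial correlation index $\nu_s(\Sigma)$ is the smallest $\nu$ such that $\Omega^U\preceq\nu\,\mathrm{diag}(\Omega^U)$ whenever $|U|\le s$. Equivalently,*

$$\sum_{i\in U}v_i^2d_i(U)\le\nu\,v'\Sigma_Uv\qquad\text{for all }v\text{ and all }|U|\le s.\tag{2}$$

The standardized version of $\Omega^U$ has unit diagonal and minus the partial correlations elsewhere. It is the anti-image correlation matrix of factor analysis (Guttman, 1953). The index is its largest eigenvalue, maximized over $U$. It lies in $[1,s]$ and does not depend on units of measurement.

**Proposition 1.**

*(i) If all correlation submatrices of order at most $s$ have eigenvalues at least $c$, then $\nu_s(\Sigma)\le1/c$.*

*(ii) If $\Sigma^{-1}$ is diagonally dominant after rescaling the variables (walk-summability), then $\nu_s(\Sigma)\le2$.*

*(iii) The index of a block-diagonal matrix is the largest index of its blocks.*

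*(iv) For every $N\times m$ matrix $\Gamma$, $\nu_s(\Psi+\Gamma\Gamma')\le(m+1)\nu_s(\Psi)$.*

Thus $m$ factors with uncorrelated idiosyncratic terms give $\nu\le m+1$, whatever the loadings. By continuity, this includes dominant units, whose idiosyncratic variance is zero, as long as no $s$ covariates are exactly collinear.

If the idiosyncratic terms follow a conditional autoregression with nonnegative weights, however close to a unit root, then $\nu\le2(m+1)$. If there are $m$ global factors and $m'$ factors in each of any number of unknown disjoint groups, then $\nu\le(m+1)(m'+1)$.

## 3 Several Covariates at a Time Multiple Testing Method

### 3.1 SCMT: The Basic Idea

Suppose $x_{1t}=f_t+\epsilon z_{1t}$ and $x_{2t}=f_t+\epsilon z_{2t}$, with $f_t,z_{1t},z_{2t}$ independent standard normal. For small $\epsilon$, the signal $(x_{1t}-x_{2t})/\epsilon$ is almost uncorrelated with each covariate. Single-covariate tests cannot get started, but a joint test detects it.

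More generally, (2) says that the losses in fit from dropping the regressors singly add up to at most $\nu$ times the total fit. Dropping one of $n$ regressors at random therefore loses at most a share $\nu/n$ on average. Repeating this leaves a positive share as long as $n>\nu$. Hence some $\lfloor\nu\rfloor$ covariates reveal the signal.

### 3.2 SCMT Procedure

Fix $r=\lfloor\nu\rfloor$ and a critical value constant $c$.

1. *Set $A=\emptyset$ and $\lambda=y'y$.*
2. *If $\lambda\le2c\,(\log N)\,Q(A)/T$, stop and return $\hat S=A$. Otherwise halve $\lambda$.*
3. *Make the following moves, in any order, until neither is available, and then return to step 2:*

   *(a) add a set $B$ with $|B|\le r$ if $Q(A)-Q(A\cup B)\ge2r\lambda$;*

   *(b) drop a covariate $i\in A$ if $Q(A\setminus\{i\})-Q(A)\le\lambda$.*

Move (a) is a joint significance test and move (b) is a $t$-test. Their critical values are lowered gradually to order $\log N$, which keeps the intermediate models small. Let $\hat\beta$ be the least squares estimator on $\hat S$, with zeros elsewhere.

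## 4 Properties of the SCMT Procedure

### 4.1 Technical Assumptions

Fix $\nu\ge1$ and $K\ge1$, and put

$$s=\lceil C_0k^\nu\rceil,\qquad C_0=22K^2\nu r\,(r+1-\nu)^{-\nu}.$$

**Assumption 1 (Index).** *$\Sigma$ is a non-random matrix with $\nu_s(\Sigma)\le\nu$.*

**Assumption 2 (Sample moments).** *With probability at least $1-p_0$, $u'u/T\ge\sigma^2/K$ and*

$$\Sigma_U\preceq X_U'X_U/T\preceq K\Sigma_U\qquad\text{for all }|U|\le s.$$

**Assumption 3 (Errors).** *$\mathbb E[\exp(a'u)\mid X]\le\exp(\sigma^2\|a\|^2/2)$ for all $a\in\mathbb R^T$.*

Assumption 2 compares the sample with a reference matrix, which may be arbitrarily ill-conditioned. Suppose the covariates are i.i.d. centered Gaussian, with covariance between $2\Sigma$ and $2K_0\Sigma$, and the errors are i.i.d. $\mathcal N(0,\sigma^2)$. The singular value bounds of Davidson and Szarek (2001), with a union bound over $U$, then give Assumption 2 with $K=3K_0$ and $p_0$ exponentially small in $T$, once $T\ge Cs\log N$.

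Assumption 3 permits serial correlation and heteroskedasticity. It imposes strict exogeneity, and so excludes the lagged dependent variables allowed in the OCMT literature.

### 4.2 Theoretical Findings

We begin at the population level. For $1\le r<k$, define the worst-case *visible share*

$$\mathcal V(\nu,k,r)=\inf_{\Sigma,\beta}\ \max_{|B|\le r}R^2(\beta'x\mid x_B).$$

The infimum is over $\beta\ne0$ and positive definite $k\times k$ matrices $\Sigma=\mathrm{Cov}(x)$ with $\nu_k(\Sigma)\le\nu$. Here $R^2(\beta'x\mid x_B)$ is the share of the variance of $\beta'x$ explained linearly by $x_B$.

**Theorem 1.** *Let $\nu\ge1$ and $1\le r<k$.*

*(i) If $r\ge\lfloor\nu\rfloor$, then*

$$\mathcal V(\nu,k,r)\ge\prod_{n=r+1}^k\Big(1-\frac\nu n\Big)\ge\Big(\frac{r+1-\nu}{k}\Big)^{\nu}.$$

*(ii) If $r<\lfloor\nu\rfloor$, then $\mathcal V(\nu,k,r)=0$.*

*(iii) If $\nu\ge400$ and $k\ge\nu r$, then*

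$$\mathcal V(\nu,k,r)\le\Big(\frac{\nu r}{k}\Big)^{\nu/400}.$$

*A single pair $(\Sigma,\beta)$ satisfies this bound for all such $r$.*

**Remark 1.** Kelner et al. (2023, Question 2.2) ask for natural ill-conditioned families in which polynomially many features correlate with every sparse signal. Part (i) supplies one: take an orthonormal basis for the span of each $r$ covariates.

**Remark 2.** One might expect a bounded index to reflect purely local dependence. Suppose $\Sigma^{-1}\preceq\sum_ew_ew_e'\preceq K\Sigma^{-1}$, where each $w_e$ has at most $r$ nonzero entries. This is an approximate factor width bound in the sense of Boman et al. (2005). Since $\sum_ew_e'\Sigma w_e\le Kk$, some $w_e'x$ explains a share $1/(Kk)$ of any signal. Part (iii) shows that designs of bounded index need not have such a representation, for any fixed $r$ and $K$.

The next result gives the guarantee for the procedure. Signal strength is measured by

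$$\tau=\min\{\beta_i^2d_i(U): i\in S\cap U,\ |U|\le s\}.$$

**Theorem 2.** *Suppose that (1) and Assumptions 1–3 hold, and let $c\ge128K^2\nu$. There is a constant $C$, depending only on $(\nu,K,c)$, with the following property. If $T\ge Ck^\nu\log N$, then with probability at least $1-p_0-N^{-2}-e^{-T/2}$:*

*(i) SCMT stops after at most $Ck^\nu N^{\lfloor\nu\rfloor}\log(y'y/\sigma^2)$ regressions, each with at most $s$ regressors;*

*(ii) whatever the sizes of the coefficients,*

$$(\hat\beta-\beta)'\Sigma(\hat\beta-\beta)\le\frac{\|X(\hat\beta-\beta)\|^2}{T}\le C\sigma^2\,\frac{k^\nu\log N}{T};$$

*(iii) if also $\tau\ge C\sigma^2k^{\nu-1}(\log N)/T$, then $\hat S=S$.*

**Remark 3.** The procedure needs the bounds $\nu$ and $K$, but not $k$, $\sigma$ or $\Sigma$. Consider a Gaussian $m$-factor model whose idiosyncratic covariance lies between a diagonal matrix $D$ and $K_0D$. Theorem 2 applies with $\nu=m+1$ and no condition on factor strength. For fixed $k$, as in Sharifvaghefi (2021), it suffices for exact selection that $|\beta_i|D_{ii}^{1/2}$ exceed a multiple of $\sigma\sqrt{(\log N)/T}$ for every signal. This is the order required even with independent covariates.

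Theorem 1(iii) implies that no choice of test statistic removes the polynomial cost.

**Corollary 1.** *Let $\nu\ge400$ and $\nu r\le k\le N$. There is an i.i.d. Gaussian model (1), with at most $k$ signals and $\nu_N(\Sigma)\le\nu$, for which the following holds at every noise level. For each nonempty $B$ with $|B|\le r$, apply any test of independence between $y$ and $X_B$ that uses only $(y,X_B)$ and has level $\alpha/N^r$, where $0<\alpha<1$. Put $\Lambda=\log(N^r/\alpha)$. If*

$$2\Lambda\le T\le\Lambda^{-1}\big(k/(\nu r)\big)^{\nu/400},$$

*then the probability that any test rejects is at most $e^2\alpha$.*

A multi-stage procedure that starts with these tests therefore returns the empty model with probability at least $1-e^2\alpha$.

Finally, we consider arbitrary methods. Say that a polynomial-time method has *exponent $a$ at index $\nu$* if there is a constant $C$ with the following property. For every positive definite $\Sigma$ with $\nu_N(\Sigma)\le\nu$, every $\beta$ with at most $k$ nonzero entries and every $\sigma>0$, the method takes $k$ and $T\ge Ck^a\log N$ i.i.d. centered Gaussian observations from (1), and returns $\hat\beta$ with

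$$(\hat\beta-\beta)'\Sigma(\hat\beta-\beta)\le\sigma^2/10\tag{3}$$

with probability at least $9/10$. SCMT has exponent $\nu$, with the logarithmic dependence of running time on the signal-to-noise ratio stated in Theorem 2(i).

**Theorem 3.** *Let $\nu\ge400$ and $b=\lfloor\nu/400\rfloor$. Suppose that some method has exponent $a\in(0,b]$ at index $\nu$, and put $\gamma=a/(2b-a)$. Then there is a method that, given $k$ and $R\ge1$, attains (3) with probability at least $4/5$ from*

$$T=O\big((k^a\log(NR))^{1+\gamma}R^{\gamma}\big)$$

*observations. It does so for every Gaussian design with unit variances, singular or not, and every $\beta$ with at most $k$ nonzero entries and $\|\beta\|^2\le R\sigma^2$. It calls the first method once, on a problem of size polynomial in $N$ and $R$. The reduction uses real arithmetic and a precomputed table of polynomially many constants that do not depend on $\Sigma$, $\beta$ or the data.*

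**Remark 4.** Without design conditions, the standard bound for LASSO requires $T$ of order $kR\log N$. If exponents $a(\nu)=o(\nu)$ were attainable, Theorem 3 would replace the factor $R$ by $R^\gamma$ for every $\gamma>0$, with the rest polynomial in $k$ and $\log(NR)$. We know of no such result. Lin et al. (2026) prove a related conditional barrier for methods that must return sparse solutions.

## 5 Conclusion

A bound on the partial correlation index can replace assumptions on the number, strength and grouping of latent factors. Its integer part is the number of covariates that must be tested together. For large $\nu$, procedures of this type need and can make do with a sample size that grows as $k^{\Theta(\nu)}$ in the worst case. Improving the order of this exponent by any other efficient method would improve sparse regression for all Gaussian designs.

The constants in our upper and lower exponents differ, and the lower bound is informative only for large $\nu$. The exact exponent for small $\nu$ is open, as is the extension to weakly exogenous regressors.

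# Appendix

## A Mathematical Derivations

We prove Proposition 1 and the positive results first. Lemma A.3 then gives the construction used for Theorem 1(iii) and Theorem 3.

### Proof of Proposition 1

Part (i) follows from (2) and $d_i(U)\le\Sigma_{ii}$. For (ii), $\Omega^U$ is a Schur complement of $\Sigma^{-1}$. Schur complements inherit diagonal dominance, and a diagonally dominant $\Omega$ satisfies $\Omega\preceq2\,\mathrm{diag}(\Omega)$. Part (iii) is immediate.

For (iv), fix $U$ and let $\nu=\nu_s(\Psi)$. Rescale so that $\Omega=\Psi_U^{-1}$ has unit diagonal, and hence $\Omega\preceq\nu I$. Write $\tilde\Omega=(\Psi_U+\Gamma_U\Gamma_U')^{-1}=\Omega-H$, where $0\preceq H\preceq\Omega$ and $H$ has rank at most $m$. With $\pi_i=H_{ii}$, we have $\tilde\Omega_{ii}=1-\pi_i$ and $\sum_i\pi_i\le m\nu$.

Split $g_i=(1-\pi_i)g_i+\pi_ig_i$. The triangle inequality and two applications of Cauchy–Schwarz give

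$$
\begin{aligned}
(g'\tilde\Omega g)^{1/2}&\le\Big(\nu\sum_i(1-\pi_i)^2g_i^2\Big)^{1/2}+\sum_i\pi_i|g_i|(1-\pi_i)^{1/2}\\
&\le\Big(\nu\sum_i(1-\pi_i)^2g_i^2\Big)^{1/2}+\Big(m\nu\sum_i\pi_i(1-\pi_i)g_i^2\Big)^{1/2}\\
&\le\Big((m+1)\nu\sum_i(1-\pi_i)g_i^2\Big)^{1/2}.\qquad\blacksquare
\end{aligned}
$$

### Proof of Theorem 1(i) and (ii)

Let $|U|=n$ and $\Delta=\mathrm{diag}(\Omega^U)$. The partitioned inverse formula gives

$$\Omega^{U\setminus\{i\}}=\Omega^U-\Omega^Ue_ie_i'\Omega^U/\Omega^U_{ii}.$$

By (2), $\Delta^{-1}\preceq\nu\Sigma_U$. Therefore

$$\frac1n\sum_{i\in U}\Omega^{U\setminus\{i\}}=\Omega^U-\frac1n\Omega^U\Delta^{-1}\Omega^U\succeq\Big(1-\frac\nu n\Big)\Omega^U.$$

These factors are positive for $n\ge r+1>\nu$. Iterating from $n=k$ down to $n=r+1$, we obtain for every $g$

$$\max_{|B|=r}g'\Omega^Bg\ \ge\ g'\Sigma^{-1}g\prod_{n=r+1}^k\Big(1-\frac\nu n\Big).\tag{A.1}$$

For $g=\Sigma\beta$, the quantity $g'\Omega^Bg$ is the variance explained by $x_B$. This proves the first inequality in (i).

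By Bernoulli's inequality, $(1+1/(n-\nu))^\nu\ge n/(n-\nu)$, so $1-\nu/n\ge((n-\nu)/(n+1-\nu))^\nu$. The product telescopes to give the second inequality.

For (ii), give $n=r+1\le\nu$ covariates the precision matrix $I+t\mathbf 1\mathbf 1'$ and coefficients equal to one. Let the others be independent, with zero coefficients. The index is at most $n$. The signal has variance $n/(1+tn)$, and omitting any one of the $n$ covariates loses $1/(1+t)$. The remaining share is $(n-1)/(n(1+t))$, which tends to zero as $t\to\infty$. $\blacksquare$

### Proof of Theorem 2

Put

$$\bar\nu=K\nu,\qquad\lambda_0=16\sigma^2\log N,\qquad\phi(w)=K\Big(\frac{w}{r+1-\nu}\Big)^\nu.$$

Then $\phi(w)\ge w$ for integers $w\ge0$, and $C_0k^\nu=22\bar\nu r\phi(k)$. For a model $A$, write $U=A\cup S$, $W=S\setminus A$, $J=A\setminus S$ and $w=|W|$.

Let $P$ be a projection of rank at most $n$ that depends only on $X$, and let $g$ be an independent standard normal vector. By Assumption 3,

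$$\mathbb E\,e^{\|Pu\|^2/(4\sigma^2)}=\mathbb E\,e^{g'Pu/(\sqrt2\sigma)}\le\mathbb E\,e^{\|Pg\|^2/4}\le2^{n/2}.$$

At most $N^n$ sets $A$ have $w+|J|=n$. By Markov's inequality and a union bound, outside an event of probability $N^{-2}+e^{-T/2}$ we have $u'u\le4\sigma^2T$ and

$$\|(P_{A\cup S}-P_{A\cap S})u\|^2\le\lambda_0(w+|J|)\qquad\text{for all }A.\tag{A.2}$$

Applying (A.2) to $A\cup S$ and to $A\setminus S$ gives

$$Q(S)-Q(U)\le\lambda_0|J|,\qquad\|P_Uu\|^2\le\lambda_0|U|.\tag{A.3}$$

From now on we work on these events and on the event in Assumption 2.

**Lemma A.1.** *If $|U|\le s$, then*

$$Q(A)-Q(U)\le\phi(w)\max_{|B|\le r}\,[Q(A)-Q(A\cup B)].$$

*Proof.* This is trivial for $w\le r$, so let $w>r$. Let $\Phi$ be the residual covariance of $W$ given $A$ under $\Sigma$. For $V\subset W$, the matrix $\Phi_V^{-1}$ is a principal submatrix of $\Omega^{A\cup V}$. Hence $\Phi$ has index at most $\nu$.

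Let $\hat\Phi=X_W'(I-P_A)X_W/T$. Schur complements preserve the matrix order, so $\Phi\preceq\hat\Phi\preceq K\Phi$. With $g=X_W'(I-P_A)y/\sqrt T$, we have $Q(A)-Q(A\cup B)=g_B'\hat\Phi_B^{-1}g_B$ for $B\subset W$. By (A.1),

$$g'\hat\Phi^{-1}g\le g'\Phi^{-1}g\le\frac{\phi(w)}K\max_{|B|=r}g_B'\Phi_B^{-1}g_B\le\phi(w)\max_{|B|=r}g_B'\hat\Phi_B^{-1}g_B.\qquad\blacksquare$$

Call $A$ *$\lambda$-stable* if neither move of step 3 is available.

**Lemma A.2.** *If $A$ is $\lambda$-stable, $|U|\le s$ and $\lambda\ge4\bar\nu\lambda_0$, then*

$$Q(A)-Q(U)\le2r\lambda\phi(w),\qquad|J|\le10\bar\nu r\phi(w).$$

*Proof.* The first bound follows from Lemma A.1.

Let $\Theta=(X_U'X_U)^{-1}$, and let $\Theta^A$ be $(X_A'X_A)^{-1}$ padded with zeros. Assumptions 1 and 2 give $\Theta\preceq\bar\nu\,\mathrm{diag}(\Theta)$. The matrix $\Theta-\Theta^A$ is positive semi-definite, has rank $w$ and is dominated by $\Theta$. Standardizing it by $\mathrm{diag}(\Theta)$ and taking the trace gives $\sum_{i\in U}(1-\Theta^A_{ii}/\Theta_{ii})\le\bar\nu w$. All terms are nonnegative, so

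$$\sum_{i\in J}\Theta^A_{ii}/\Theta_{ii}\ge|J|-\bar\nu w.$$

Let $v$ be the difference between the least squares coefficients on $A$ and on $S$. For $i\in J$, dropping $i$ from $A$ costs $v_i^2/\Theta^A_{ii}>\lambda$. Hence

$$\lambda(|J|-\bar\nu w)\le\sum_{i\in J}v_i^2/\Theta_{ii}\le\bar\nu\|Xv\|^2.$$

Also $Xv=P_Ay-P_Sy$, so by (A.3),

$$\|Xv\|^2\le2[Q(A)-Q(U)]+2[Q(S)-Q(U)]\le4r\lambda\phi(w)+2\lambda_0|J|.$$

Since $2\bar\nu\lambda_0\le\lambda/2$ and $w\le\phi(w)$, the second bound follows. $\blacksquare$

*The path of the procedure.* For $C$ large enough, (A.3) and $u'u\ge T\sigma^2/K$ give

$$Q(A)\ge u'u-\|P_Uu\|^2\ge T\sigma^2/(2K)\qquad\text{whenever }|U|\le s.\tag{A.4}$$

We show by induction that the hypotheses of Lemma A.2 hold at each visit to step 2. At the first visit, $\emptyset$ is stable, and $\lambda=Q(\emptyset)\ge4\bar\nu\lambda_0$ by (A.4) for large $C$.

Suppose they hold at some visit and the procedure continues with $\lambda'=\lambda/2$. The stopping rule and (A.4) give

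$$\lambda'>\frac{c\sigma^2\log N}{2K}\ge4\bar\nu\lambda_0.$$

Every move of step 3 lowers $\mathcal L(A)=Q(A)+\frac32\lambda'|A|$ by at least $\lambda'/2$. By Lemma A.2, the starting value of $\mathcal L$ is at most

$$Q(S)+4r\lambda'\phi(k)+\tfrac32\lambda'\cdot11\bar\nu r\phi(k)\le Q(S)+21\bar\nu r\lambda'\phi(k).$$

By (A.3), every model $A'$ satisfies

$$\mathcal L(A')\ge Q(S)-\lambda_0|A'|+\tfrac32\lambda'|A'|\ge Q(S)+\lambda'|A'|.$$

So step 3 makes at most $42\bar\nu r\phi(k)$ moves, and every model it visits has $|A'|\le21\bar\nu r\phi(k)$. In particular $|A'\cup S|\le s$, which completes the induction.

Since $\lambda$ stays above $\sigma^2$, it is halved at most $\log_2(y'y/\sigma^2)$ times. Finding a move takes $O(N^r)$ regressions, each with at most $21\bar\nu r\phi(k)+r\le s$ regressors. This proves (i).

*The selected model.* Let $A=\hat S$ and let $\lambda$ be the final value. By the stopping rule, Lemma A.2 and $Q(U)\le u'u$,

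$$\lambda\le\frac{2c\log N}{T}\big(4\sigma^2T+2r\lambda\phi(k)\big).$$

For $T\ge8cr\phi(k)\log N$, this gives $\lambda\le16c\sigma^2\log N$. Then

$$\|P_Ay-X\beta\|^2\le2[Q(A)-Q(U)]+2\|P_Uu\|^2\le4r\lambda\phi(k)+2\lambda_0s.$$

Together with Assumption 2, this proves (ii).

For (iii), the vector $(I-P_A)X\beta$ equals $Xv$, where $v$ is supported on $U$ and $v_i=\beta_i$ on $W$. By Assumption 2 and (2), its squared norm is at least $Tw\tau/\nu$. The same vector equals $(P_U-P_A)(y-u)$. Using (A.2) and Lemma A.2,

$$Tw\tau/\nu\le4r\lambda\phi(w)+2\lambda_0(w+|J|)\le C'\sigma^2w^\nu\log N,$$

where $C'$ depends only on $(\nu,K,c)$. If $C>\nu C'$, the condition on $\tau$ excludes $1\le w\le k$. Thus $w=0$, and Lemma A.2 gives $J=\emptyset$. $\blacksquare$

### A Design That Hides Information

The next lemma constructs covariates that jointly measure a variable $z$ with extreme precision, although their index is moderate. The precision comes from a non-invertible moving average running through successive levels. The index stays small because a covariate can be redundant to a high accuracy only when the covariates near it are present as well.

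**Lemma A.3.** *Let $b\ge1$ and $h\ge0$ be integers, $M=2^{h+1}b$ and $L=(h+2)b$. There is a random vector $x\in\mathbb R^M$, linear in a scalar $z$ and in independent standard normal variables, with the following properties.*

*(a) $\mathrm{Cov}(x\mid z)$ is positive definite. If $\mathrm{Var}(z)\le1$, then for all $V$ and all $v$ supported on $V$,*

$$\sum_{i\in V}v_i^2d_i(V)\le400b\,\mathrm{Var}(v'x\mid z),$$

*where $d_i(V)$ is computed from the unconditional covariance of $x$.*

*(b) Some linear combination $\hat z$ of $x$ equals $z$ plus independent centered normal noise of variance $4^{-L}=(2M/b)^{-2b}$.*

*(c) If $z=0$, some nonzero linear combination $y^*$ of $x$ satisfies $R^2(y^*\mid x_V)\le(16b|V|/M)^{2b}$ for all $V$.*

*Proof.* **Step 1: construction.** Start with one empty *cell*. At each level $\ell=1,\dots,L$, every current cell receives one new index $j$. Denote the cell by $C_j^-$ before this addition and by $C_j$ after it. Set

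$$x_j=\sum_{i\in C_j^-}a_{ji}x_i+\theta^\ell\zeta_j,\tag{A.5}$$

where $a_{ji}$ and a small $\theta>0$ are chosen below. If $|C_j|=2b$, split it into two cells of size $b$. Otherwise it remains a cell. The *successors* of $j$ are the indices created at level $\ell+1$ from $C_j$ or from its halves.

Let $n_\ell$ be the number of indices created at level $\ell$. Then $n_\ell=1$ for $\ell\le2b$, and $n_\ell=2^i$ for $(i+1)b<\ell\le(i+2)b$. There are $M$ indices in all, and $n_{\ell+1}\le2n_\ell$.

Let $\varepsilon_j$ and $\xi_1,\dots,\xi_L$ be independent standard normal variables, and put $\xi_0=z$. With $\bar\varepsilon_\ell$ the mean of the $\varepsilon_j$ at level $\ell$, define

$$\zeta_j=\varepsilon_j-\bar\varepsilon_\ell+n_\ell^{-1/2}(\xi_\ell-2\xi_{\ell-1}).$$

Then $\mathrm{Var}(\zeta_j)\le5$, and $x$ and $\zeta$ have the same span.

For $\alpha\in\mathbb R^M$, let $\bar\alpha_\ell$ be its mean at level $\ell$, and let $D_\ell$ be its sum of squared deviations from that mean. Put

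$$\mu_\ell=n_\ell^{1/2}\bar\alpha_\ell,\qquad\eta_\ell=\mu_\ell-2\mu_{\ell+1},\qquad\mu_{L+1}=D_{L+1}=0.$$

The coefficient of $\xi_\ell$ in $\alpha'\zeta$ is $\eta_\ell$ for $\ell\ge1$, and that of $z$ is $-2\mu_1$. Hence

$$q(\alpha):=\mathrm{Var}(\alpha'\zeta\mid z)=\sum_{\ell=1}^L(D_\ell+\eta_\ell^2),\tag{A.6}$$

which is positive definite. Taking $D_\ell=0$ and $\mu_\ell=-2^{-\ell}$ for $\ell\le L$ gives $\alpha'\zeta=z-2^{-L}\xi_L$. This proves (b).

**Step 2: choice of the coefficients.** Let $a_j=\sum_{i\in C_j^-}a_{ji}e_i$. Let $\Pi_\ell$ be the linear map that replaces $e_j$ by $a_j$ for each $j$ at level $\ell$ and fixes the unit vectors of lower levels. Define $p_i^L=e_i$ and $p_i^{\ell-1}=\Pi_\ell p_i^\ell$, so that $p_i^0=0$. By (A.5),

$$x_i=(p_i^\ell)'x+\text{terms in }\theta^{\ell'}\zeta_{j'}\text{ from levels }\ell'>\ell,\tag{A.7}$$

with coefficients that do not depend on $\theta$.

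The sets $C_j$ at level $\ell$ are disjoint. By backward induction on $\ell$, each $p_i^\ell$ is supported in one of them. Consequently $\mathrm{span}\{p_i^\ell:i\in V\}$ is a direct sum of subspaces $W_j(V)\subset\mathbb R^{C_j}$. These subspaces depend only on coefficients at levels above $\ell$.

Working down from level $L$, choose $a_j$ so that $e_j-a_j$ lies in none of the finitely many $W_j(V)$ that are proper subspaces of $\mathbb R^{C_j}$. This is possible because the affine hyperplane $e_j+\mathbb R^{C_j^-}$ spans $\mathbb R^{C_j}$. Define

$$Z(V)=\{j:W_j(V)=\mathbb R^{C_j}\}=\{j:e_j-a_j\in W_j(V)\}.$$

**Step 3: the span of $x_V$ as $\theta\to0$.** The map $\Pi_\ell$ sends $\mathbb R^{C_j}$ onto $\mathbb R^{C_j^-}$, with kernel spanned by $e_j-a_j$. So it lowers the dimension of $\mathrm{span}\{p_i^\ell:i\in V\}$ by the number of members of $Z(V)$ at level $\ell$. Summing over levels gives $|Z(V)|=|V|$.

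If $j\in Z(V)$ is at level $\ell$, then by (A.7) some combination of $x_V$ equals $\theta^\ell(\zeta_j+O(\theta))$. Thus, in the coordinates $\alpha$,

$$\mathrm{span}(x_V)\longrightarrow\mathbb R^{Z(V)}\qquad\text{as }\theta\to0.\tag{A.8}$$

The set $Z(V)$ is increasing in $V$. For each $i\in V$, we therefore have $Z(V\setminus\{i\})=Z(V)\setminus\{t(i)\}$ for a single index $t(i)$. Call such indices *terminal*. They have two properties.

- *At most $2b$ members $i$ of $V$ have $t(i)=j$.* For each such $i$, the vector $p_i^\ell$ is indispensable for spanning $\mathbb R^{C_j}$, which has dimension at most $2b$.
- *A terminal index $j=t(i)$ below level $L$ has a successor outside $Z(V)$.* Otherwise all its successors $j'$ would lie in $Z(V\setminus\{i\})$. Applying $\Pi_{\ell+1}$, the space $W_j(V\setminus\{i\})$ would contain each $\mathbb R^{C_{j'}^-}$. These cells cover $C_j$, so $j\in Z(V\setminus\{i\})$, a contradiction.

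**Step 4: proof of (a).** Residual variances increase with $\mathrm{Var}(z)$, so take $\mathrm{Var}(z)=1$. Let $\alpha$ be supported on $Z(V)$, and let $t_\ell\le n_\ell$ be the number of terminal indices at level $\ell$.

Distinct indices have distinct successors. For $\ell<L$, the vector $\alpha$ therefore has at least $t_\ell$ zeros at level $\ell+1$, which gives

$$D_{\ell+1}\ge t_\ell\bar\alpha_{\ell+1}^2\ge t_\ell\mu_{\ell+1}^2/(2n_\ell).$$

The outer inequality is trivial for $\ell=L$. Since $\mu_\ell^2\le2\eta_\ell^2+8\mu_{\ell+1}^2$,

$$\sum_{j\text{ terminal at level }\ell}\alpha_j^2\le2D_\ell+\frac{2t_\ell\mu_\ell^2}{n_\ell}\le2D_\ell+4\eta_\ell^2+32D_{\ell+1}.$$

By (A.6), the sum over all levels is at most $34q(\alpha)$.

The residual variance of $\alpha'\zeta$ given $\zeta_{Z(V\setminus\{i\})}$ is at most $5\alpha_{t(i)}^2$. Summing over $i\in V$ gives at most $5\cdot2b\cdot34\,q(\alpha)=340b\,q(\alpha)$.

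For $\theta>0$, the quantity $v_i^2d_i(V)$ is the residual variance of $v'x$ given $x_{V\setminus\{i\}}$. The covariance of $\zeta$ is positive definite and does not depend on $\theta$. By (A.8) and compactness of $\{q=1\}$, the supremum over $v$ of

$$\sum_{i\in V}v_i^2d_i(V)\Big/\mathrm{Var}(v'x\mid z)$$

converges to the supremum just bounded by $340b$. There are finitely many $V$, so (a) holds for small $\theta$.

**Step 5: proof of (c).** Let $z=0$ and $y^*=\sum_{\ell=1}^L2^{\ell-L}\xi_\ell$. This lies in the span of $\zeta$: take $D_\ell=0$ and solve $\eta_\ell=2^{\ell-L}$. It has variance at least one, and

$$\mathrm{Cov}(y^*,\alpha'\zeta)=\sum_\ell2^{\ell-L}\eta_\ell=2^{1-L}\mu_1.$$

Let $|V|=n\ge1$, and let $i$ be the least integer with $2^i\ge2n$. If $i>h$, then $M<4bn$ and the claim is trivial. Otherwise put $\ell^*=(i+1)b+1$, so that $n_{\ell^*}\ge2n$.

Any $\alpha$ supported on $Z(V)$ vanishes on at least half of level $\ell^*$. Hence $D_{\ell^*}\ge\mu_{\ell^*}^2/2$. From

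$$\mu_1=\sum_{\ell<\ell^*}2^{\ell-1}\eta_\ell+2^{\ell^*-1}\mu_{\ell^*}$$

and Cauchy–Schwarz, we get $\mu_1^2\le\frac73\,4^{\ell^*-1}q(\alpha)$. Since $2^{i-1}<2n$ and $2^{-h}=2b/M$,

$$R^2(y^*\mid\zeta_{Z(V)})\le\tfrac73\,4^{\ell^*-L}=\tfrac{28}3\,(2^{i-1-h})^{2b}<\Big(\frac{16bn}{M}\Big)^{2b}.$$

The inequality is strict, so by (A.8) it holds for $x_V$ when $\theta$ is small. $\blacksquare$

### Proof of Theorem 1(iii)

Let $b=\lfloor\nu/400\rfloor$, so that $2b\ge\nu/400$. Choose $M=2^{h+1}b$ in $(k/2,k]$. Take the design of Lemma A.3 with $z=0$, and add $k-M$ independent covariates. By part (a), the index is at most $400b\le\nu$. By part (c), any $r$ covariates explain a share of $y^*$ of at most

$$(32br/k)^{2b}\le(\nu r/k)^{2b}\le(\nu r/k)^{\nu/400}.\qquad\blacksquare$$

### Proof of Corollary 1

Pad the preceding design with independent covariates, and let $y_t=y_t^*+u_t$. Fix $B$ and let $\rho^2=R^2(y_t\mid x_{Bt})$. Then $T\Lambda\rho^2\le1$. Since $T\ge2\Lambda\ge2$, both $\rho^2$ and $\Lambda^2\rho^2$ are at most $1/2$.

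Let $\mathcal R$ be the likelihood ratio of $(y,X_B)$ relative to the product of its two marginals, and let $\mathbb E_0$ denote expectation under that product. The ratio depends only on $T$ bivariate normal pairs with correlation $\rho$. Gaussian integration gives

$$\mathbb E_0\mathcal R^{1+\Lambda}=\big[(1-\rho^2)^\Lambda(1-\Lambda^2\rho^2)\big]^{-T/2}\le e^{T\Lambda(1+\Lambda)\rho^2}\le e^{1+\Lambda}.$$

By Hölder's inequality, a test of level $e^{-\Lambda}$ rejects with probability at most

$$e\cdot e^{-\Lambda^2/(1+\Lambda)}\le e^{2-\Lambda}=e^2\alpha/N^r.$$

There are at most $N^r$ tests. $\blacksquare$

### Proof of Theorem 3

Let the given problem be $y_t=\beta'z_t+u_t$, where $z_t$ has an arbitrary covariance with unit diagonal. For each observation and each $i\le N$, simulate a block $x^{(i)}\in\mathbb R^M$ from Lemma A.3, with $z=z_{it}$ and fresh normal variables. The precomputed constants are $\theta$ and the $a_{ji}$, which depend only on $(b,M)$.

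*The new design has index at most $\nu$.* Its covariance is positive definite, and the blocks are independent given $z$. Let $V=\cup_iV_i$ be split by blocks. Since $d_j(V)\le d_j(V_i)$ for $j\in V_i$, part (a) of the lemma gives

$$\sum_{j\in V}v_j^2d_j(V)\le400b\sum_i\mathrm{Var}(v^{(i)\prime}x^{(i)}\mid z)=400b\,\mathrm{Var}(v'x\mid z)\le\nu\,\mathrm{Var}(v'x).$$

*The new problem is nearly a sparse regression.* The variable $y^\circ=\beta'\hat z+u$ follows (1) exactly, with at most $kM$ signals among $NM$ covariates. Conditioning on $z$ and $x$, and using part (b), the Kullback–Leibler divergence between $T$ observations of $(x,y)$ and of $(x,y^\circ)$ is at most $T4^{-L}R/2$. By Pinsker's inequality, their total variation distance is at most $1/10$ if

$$TR\,(2M/b)^{-2b}\le1/25.\tag{A.9}$$

*Choice of $M$.* Let $\Lambda=\log(NR)$ and $M_0=C_1(k^aR\Lambda)^{1/(2b-a)}$, with $C_1\ge2b$. Choose $M=2^{h+1}b$ in $[M_0,2M_0]$. Since $a\le b$ and $k\le N$, we have $\log(NM)\le(3+\log(2C_1))\Lambda$.

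Take $T=\lceil C(kM)^a\log(NM)\rceil$, as the assumed method requires. The left side of (A.9) is then at most a constant multiple of $(3+\log(2C_1))\,C_1^{a-2b}$. So (A.9) holds when $C_1$ is large. With this choice, $M$ is polynomial in $N$ and $R$, and $T=O((k^a\Lambda)^{1+\gamma}R^\gamma)$.

*Conclusion.* Run the assumed method on $(x,y)$. With probability at least $4/5$, it returns $\hat v$ such that $\mathrm{Var}(\hat v'x-\beta'\hat z)\le\sigma^2/10$, where the variance is over a fresh observation.

Define $\hat\beta$ by $\hat\beta'z=\mathbb E(\hat v'x\mid z)$. This is a known linear function of $\hat v$. Since $\mathbb E(\hat z\mid z)=z$, Jensen's inequality gives $\mathrm{Var}((\hat\beta-\beta)'z)\le\sigma^2/10$, which is (3). $\blacksquare$
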